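# Nonsmooth Morse theory of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that the Morse theory of a function of the eigenvalues of a real symmetric matrix, taken modulo two, can be read off from the diagonal matrices. For any lower semicontinuous permutation-invariant $f$ and any vector $y$, the sublevel sets of $f\circ\lambda-\langle \operatorname{Diag}y,\cdot\rangle$ and of $f-\langle y,\cdot\rangle$ have the same persistent cohomology, up to explicit shifts in degree. I deduce that Lewis's subgradient formula holds for the homological subdifferential. I also compute the critical groups of any smooth function of the ordered eigenvalues of a transversal matrix family, at each nondegenerate stationary point. The case of a single eigenvalue is due to Berkolaiko and Zelenko. For Hermitian matrices the results hold over every field.

## 1 Introduction

Subgradients locate the critical points of a nonsmooth function, but say little about how its sublevel sets change there. For example, the Clarke subdifferential of the $k$th largest eigenvalue at the origin is the same for every $k$.

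Lewis [11] proved that the Fréchet, limiting and Clarke subgradients of an eigenvalue function are determined by its restriction to the diagonal matrices. Such reductions are now known very generally at first order [5], and also at second order [7]. Morse theory seems an unlikely candidate for one, since a finite set of diagonal matrices corresponds to a whole flag manifold. The strongest local result I know is that of Berkolaiko and Zelenko [3]. They treated a single ordered eigenvalue of a generic family, and found the homology of a Grassmannian at each critical crossing.

I prove that an exact reduction exists nonetheless. Coefficients are taken modulo two for real symmetric matrices, and in any field for Hermitian matrices.

- The cohomology of each sublevel set of a linearly perturbed, lower semicontinuous eigenvalue function splits into $n!$ pieces. Its diagonal restriction has the same pieces, in different degrees (Theorem 5.2).
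- For every such function, Lewis's formula holds for the homological subdifferential, the notion of subgradient that detects changes in cohomology (Theorem 6.1).
- For any smooth function of the ordered eigenvalues of a transversal family, the critical groups at a nondegenerate stationary point are given by counting permutations (Theorem 7.1). Morse inequalities follow.

Special cases of the first result are classical. A single isospectral manifold is treated in [4, 8], unperturbed invariant sets of vectors in [6], and the rational cohomology of unperturbed Hermitian sets follows from [2]. My proof combines the Schubert cycles of the first case with Davis's alternating sums from the second. The passage to subgradients uses the microlocal theory of Kashiwara and Schapira [9].

## 2 Notation

Fix $n$. For $\beta=0,1,2$, let $S^\beta$ denote the space of real diagonal, real symmetric, or Hermitian $n\times n$ matrices, with inner product $\operatorname{tr}XY$. I identify $S^0$ with $\mathbf R^n$. Listing eigenvalues in nonincreasing order defines a proper Lipschitz map
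$$\lambda:S^\beta\to Q=\{p\in\mathbf R^n:p_1\ge\dots\ge p_n\}.$$

Throughout, $f:\mathbf R^n\to(-\infty,+\infty]$ is **lower semicontinuous and permutation-invariant**. When $\beta=0$, the function $f\circ\lambda$ is just $f$.

Cohomology means Čech cohomology with coefficients in a field $\mathbf F$, which has **characteristic two whenever $\beta=1$ is involved**. For a locally closed set $A$, the sheaf $\mathbf F_A$ is constant on $A$ and zero elsewhere. The shift $[-d]$ raises degrees by $d$.

A permutation $w$ acts on vectors by $(wp)_{w(j)}=p_j$. I write $\operatorname{inv}w$ for its number of inversions, and set
$$D(w)=\{i:w(i)>w(i+1)\},\qquad Q_w=\{p\in Q:p_i>p_{i+1}\text{ for all }i\in D(w)\}.$$
Each rearrangement of $p\in Q$ equals $wp$ for exactly one $w$ with $p\in Q_w$. Among the permutations giving that rearrangement, it is the unique one with fewest inversions.

## 3 Critical groups and homological subgradients

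Let $g$ be lower semicontinuous and finite at $u$. Its *critical groups* are
$$C^*(g,u)=\varinjlim_N H^*\big(N\cap\operatorname{epi}g,\ N\cap\operatorname{epi}g\cap\{t<g(u)\}\big),$$
where $N$ runs over neighbourhoods of $(u,g(u))$. For continuous $g$ this is the limit of $H^*(N,N\cap\{g<g(u)\})$ over neighbourhoods of $u$. I write $P(g,u)=\sum_j\tau^j\dim C^j(g,u)$. A smooth nondegenerate critical point of index $j$ gives $\tau^j$.

The *microsupport* $SS(\mathcal F)$ of a bounded complex of sheaves is the closure of the set of covectors $(z;d\psi(z))$, with $\psi$ of class $C^1$, for which the local cohomology of $\mathcal F$ at $z$ with support in $\{\psi\ge\psi(z)\}$ is nonzero. Following Vichery [15], call $v$ a *homological subgradient*, written $v\in\partial^Hg(u)$, if
$$(u,g(u);-v,1)\in SS(\mathbf F_{\operatorname{epi}g}).$$
For continuous $g$, this says that $v$ is a limit of gradients $\nabla\phi_r(u_r)$, where $u_r\to u$ and $C^*(g-\phi_r,u_r)\neq0$. For locally Lipschitz $g$, it lies between the limiting and Clarke notions [15]:
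$$\partial^Lg(u)\subset\partial^Hg(u)\subset\partial^Cg(u).\tag{3.1}$$

The microsupport is local, ignores shifts, and turns direct sums into unions. I need four deeper facts.

**Theorem 3.1 (Kashiwara–Schapira [9])**

(a) *The microsupport of a pullback under a submersion is the pullback of the microsupport* (Proposition 5.4.5).

(b) *If a smooth function on an open subset of the cotangent bundle vanishes on the microsupport, then its local Hamiltonian flow preserves the microsupport* (Proposition 6.5.2 and Theorem 6.5.4).

(c) *Let $g$ be lower semicontinuous with bounded domain in a Euclidean space. Let $\widehat{\mathcal F}$ be the derived direct image, under $(u,v,s)\mapsto(v,s)$, of the constant sheaf on $\{g(u)-\langle u,v\rangle\le s\}$. Then*
$$(u,t;-v,1)\in SS(\mathbf F_{\operatorname{epi}g})\iff(v,t-\langle u,v\rangle;u,1)\in SS(\widehat{\mathcal F})$$
(Theorem 7.2.1, for the constant kernel on the hypersurface $t=s+\langle u,v\rangle$).

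(d) *Suppose a locally Lipschitz function $h$ on a closed manifold $M$ has finitely many Clarke critical points, with finite-dimensional critical groups. Then*
$$\sum_mP(h,m)=\sum_j\tau^j\dim H^j(M)+(1+\tau)R(\tau),\tag{3.2}$$
*where the polynomial $R$ has nonnegative coefficients* (Proposition 5.4.20, applied to the epigraph using (3.1)).

## 4 Isospectral manifolds and Schubert cells

In this section $\beta$ is $1$ or $2$. Given a complete flag $V=(V_1\subset\dots\subset V_n)$, real or complex respectively, let $\Pi_i$ be the orthogonal projection onto $V_i$. For $p\in Q$ put
$$X(V,p)=p_nI+\sum_{i<n}(p_i-p_{i+1})\Pi_i .$$
This identifies the isospectral manifold $\lambda^{-1}(p)$ with the manifold of partial flags $(V_i:p_i>p_{i+1})$.

The *Schubert cell* $\Omega_w$ is the orbit, under invertible upper triangular matrices, of the coordinate flag $V_i=\operatorname{span}(e_{w(1)},\dots,e_{w(i)})$. Its real dimension is $\beta\operatorname{inv}w$. Its image $\Omega_w(p)$ under $X(\cdot,p)$ contains $\operatorname{Diag}(wp)$ and depends only on $wp$.

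**Theorem 4.1 (Cells [8, 13])** *The sets $\Omega_w(p)$ with $p\in Q_w$ are the cells of a CW decomposition of $\lambda^{-1}(p)$. For these $w$, the map $\Omega_w\to\Omega_w(p)$ is a homeomorphism. Closures of cells are subcomplexes, and all cellular boundary maps vanish over $\mathbf F$.*

The next lemma is a form of the tautness of isospectral manifolds [4, 8]. I include a proof because I need it at every level and for every pattern of multiplicities.

**Lemma 4.2 (Caps)** *Given $p,y\in Q$ and a real $r$, let*
$$K=\{X\in\lambda^{-1}(p):\langle X,\operatorname{Diag}y\rangle\ge r\}.$$
*Then $K$ contains $\overline{\Omega_w(p)}$ whenever $\langle wp,y\rangle\ge r$. Moreover, restriction gives an isomorphism*
$$H^*(K)\ \cong\bigoplus_{w:\ p\in Q_w,\ \langle wp,y\rangle\ge r}H^{\beta\operatorname{inv}w}\big(\overline{\Omega_w(p)}\big).$$

*Proof.* Fix $B=\operatorname{Diag}b$ with $b_1>\dots>b_n$. The flow $V\mapsto e^{tB}V$ induces a flow $\phi_t$ on $\lambda^{-1}(p)$. Each projection $\Pi$ evolves by $\dot\Pi=B\Pi+\Pi B-2\Pi B\Pi$, so
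$$\frac d{dt}\langle\Pi,\operatorname{Diag}y\rangle=\sum_{i,j}(b_i-b_j)(y_i-y_j)|\Pi_{ij}|^2\ge0 .$$
Hence $\langle\cdot,\operatorname{Diag}y\rangle$ is nondecreasing along the flow.

If $T$ is upper triangular, then $e^{tB}Te^{-tB}$ tends to its diagonal part as $t\to-\infty$. Thus every point of $\Omega_w(p)$ flows backward to $\operatorname{Diag}(wp)$. This proves the first assertion. It also shows that $K'=\bigcap_{t\ge0}\phi_t(K)$, the set of points whose backward orbit stays in $K$, is the union of the cells listed in the direct sum.

The compact sets $\phi_t(K)$ decrease with $t$. Each inclusion $\phi_t(K)\subset K$ is a homotopy equivalence, because its composition with the homeomorphism $\phi_t$ is homotopic to the identity of $K$. Continuity of Čech cohomology gives $H^*(K)\cong H^*(K')$. Now apply Theorem 4.1 to the subcomplex $K'$. ∎

## 5 The splitting theorem and the diagonal case

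Define closed sets
$$E^\beta=\{(X,y,s)\in S^\beta\times Q\times\mathbf R:\ f(\lambda(X))-\langle X,\operatorname{Diag}y\rangle\le s\},$$
$$E_w=\{(p,y,s)\in Q\times Q\times\mathbf R:\ f(p)-\langle wp,y\rangle\le s\}.$$
Let $E_w^\circ$ be the relatively open part of $E_w$ on which $p\in Q_w$. It does not depend on $\beta$. The map $\Lambda(X,y,s)=(\lambda(X),y,s)$ is proper.

**Theorem 5.1 (Splitting)** *For $\beta=0,1,2$ there is an isomorphism, in the derived category of sheaves on $Q\times Q\times\mathbf R$,*
$$R\Lambda_*\mathbf F_{E^\beta}\ \cong\ \bigoplus_w\mathbf F_{E_w^\circ}[-\beta\operatorname{inv}w].$$

*Proof.* I construct a morphism to each summand and then check stalks. By properness, a stalk of the left side is the cohomology of a fibre of $E^\beta$.

*The cases $\beta=1,2$.* Fix $w$ and put $d=\beta\operatorname{inv}w$. By Lemma 4.2, the closed set
$$T_w=\{(X(V,p),y,s):V\in\overline{\Omega_w},\ (p,y,s)\in E_w\}$$
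lies in $E^\beta$. Its fibre over a point of $E_w$ is $\overline{\Omega_w(p)}$, of dimension at most $d$. Hence $R\Lambda_*\mathbf F_{T_w}$ has no cohomology above degree $d$. Restriction followed by truncation gives
$$R\Lambda_*\mathbf F_{E^\beta}\to R\Lambda_*\mathbf F_{T_w}\to(R^d\Lambda_*\mathbf F_{T_w})[-d].$$

Since $H^d(\overline{\Omega_w})\cong\mathbf F$, pulling back along $\overline{\Omega_w}\times E_w\to T_w$ gives a map $R^d\Lambda_*\mathbf F_{T_w}\to\mathbf F_{E_w}$. If $p\in Q_w$, this is an isomorphism on stalks: the top cell is mapped homeomorphically, and the other cells are mapped to cells of lower dimension. If $p\notin Q_w$, the fibre has dimension less than $d$, so the source stalk vanishes. Therefore $R^d\Lambda_*\mathbf F_{T_w}\cong\mathbf F_{E_w^\circ}$.

Now combine these morphisms over all $w$. On the stalk at $(p,y,s)$ the result is the isomorphism of Lemma 4.2, with $r=f(p)-s$. If $f(p)=+\infty$, both stalks vanish.

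*The case $\beta=0$.* Here $\Lambda$ has finite fibres, so there are no higher direct images. Let $W_w$ be the group generated by the transpositions $(i,i+1)$ with $i\in D(w)$. Along each decreasing run of $w$, the numbers $y_{w(j)}$ are nondecreasing while the $p_j$ are nonincreasing. The rearrangement inequality gives
$$\langle wup,y\rangle\ge\langle wp,y\rangle\qquad(u\in W_w).$$
So $(p,y,s)\mapsto(wup,y,s)$ maps $E_w$ continuously into $E^0$, and induces a morphism $\theta_u:\Lambda_*\mathbf F_{E^0}\to\mathbf F_{E_w}$.

Consider $\sum_{u\in W_w}\operatorname{sgn}(u)\theta_u$. Where $p_i=p_{i+1}$ for some $i\in D(w)$, its terms cancel in pairs. It therefore takes values in the subsheaf $\mathbf F_{E_w^\circ}$.

At a point $(p,y,s)$, both stalks in the theorem have bases indexed by those $w$ with $(p,y,s)\in E_w^\circ$. Since $\operatorname{inv}(wu)<\operatorname{inv}w$ for every nontrivial $u\in W_w$, the combined map is triangular with unit diagonal. ∎

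The first main result follows by taking cohomology. Any linear perturbation can be put in the form below by a change of orthonormal basis.

**Theorem 5.2 (Sublevel Sets)** *Let $f$ be lower semicontinuous and permutation-invariant, and let $y\in Q$. For real $c$ define*
$$L^\beta(c)=\{X\in S^\beta:f(\lambda(X))-\langle X,\operatorname{Diag}y\rangle\le c\},$$
$$K_w(c)=\{p\in Q:f(p)-\langle wp,y\rangle\le c\}.$$
*For $\beta=0,1,2$ there are isomorphisms*
$$H^j(L^\beta(c))\ \cong\ \bigoplus_wH^{j-\beta\operatorname{inv}w}\big(K_w(c),\,K_w(c)\setminus Q_w\big),$$
*commuting with restriction as $c$ decreases. In particular, once degrees are forgotten, the matrix function and its diagonal restriction have isomorphic persistent cohomology.*

*Proof.* Take the cohomology of both sides of Theorem 5.1 over $Q\times\{y\}\times(-\infty,c]$. On the left we obtain the cohomology of the corresponding part of $E^\beta$. On the right we obtain that of the corresponding parts of the pairs $(E_w,E_w\setminus E_w^\circ)$. Forgetting $s$ is a homotopy equivalence in each case, with homotopy inverse given by setting $s=c$. Forgetting $s$ also commutes with the inclusions as $c$ varies. ∎

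Thus lifting a vector problem to matrices preserves its total cohomology. Only the identity permutation still contributes in degree zero, and every other class moves up in degree.

**Example 5.3 (Spectral Sets)** A closed orthogonally invariant set of symmetric matrices has the same total Betti number modulo two as its set of diagonal elements. If it is defined by polynomial equations of degree at most $d$, Milnor's bound [12] shows that this number is at most $d(2d-1)^{n-1}$, although there are $n(n+1)/2$ variables.

The restriction on $\mathbf F$ is necessary. The three permutations of $(1,0,0)$ correspond to a real projective plane, whose total rational Betti number is one.

**Corollary 5.4 (Critical Groups)** *Let $x,y\in Q$, with $f(x)$ finite, and suppose $y_i>y_{i+1}$ whenever $x_i>x_{i+1}$. There are graded vector spaces $M_w$, independent of $\beta$, such that on $S^\beta$*
$$C^j\big(f\circ\lambda-\langle\cdot,\operatorname{Diag}y\rangle,\ \operatorname{Diag}x\big)\cong\bigoplus_wM_w^{\,j-\beta\operatorname{inv}w}.$$

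*Proof.* If $y_i>y_{i+1}$, only one projection of rank $i$ maximizes $\langle\cdot,\operatorname{Diag}y\rangle$. Hence $\operatorname{Diag}x$ is the unique maximizer of this linear function on $\lambda^{-1}(x)$. The fibre of $E^\beta$ over $(x,y,c)$, where $c=f(x)-\langle x,y\rangle$, is therefore a single point.

Keep $y$ fixed. By properness, the preimages of neighbourhoods $N$ of $(x,c)$ form a neighbourhood basis of that point in the epigraph. Apply $\varinjlim_NH^*(N,N\cap\{s<c\};\,\cdot\,)$ to Theorem 5.1. ∎

For any commuting pair $X,Y$, the ordering hypothesis can be arranged by adding $\frac\rho2\|\cdot-X\|^2$ with $\rho$ large. This replaces $f$ by $f+\frac\rho2\|\cdot\|^2$ and $Y$ by $Y+\rho X$.

For a concrete case, consider a linear function with invertible coefficient matrix on the symmetric matrices of rank at most $r$. Its critical groups at the origin have total dimension $\binom{n-1}{r}$, because this is the count for vectors with at most $r$ nonzero entries [10].

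For linear combinations of the ordered eigenvalues, the summands can be computed completely. Given $a\in\mathbf R^n$ and $y\in Q$ with the same sum, put
$$c_i(w)=\sum_{j\le i}(a_j-y_{w(j)})\quad(1\le i<n),\qquad N(w)=\{i:c_i(w)<0\},$$
$$P_{a,y}(\tau)=\sum_{w:\ N(w)=D(w)}\tau^{\,|D(w)|+\beta\operatorname{inv}w}.$$

**Theorem 5.5 (Ordered Sums)** *If $\operatorname{tr}Y=\sum_ia_i$, the function $\ell(Z)=a^T\lambda(Z)-\langle Y,Z\rangle$ satisfies $P(\ell,0)=P_{a,\lambda(Y)}$. So does its restriction to the traceless matrices.*

*Proof.* Since $\ell$ is constant in the direction of the identity, the two assertions are equivalent. Assume $Y=\operatorname{Diag}y$ with $y\in Q$, and take $f(p)=a^Tp$ on $Q$. By homogeneity, $C^*(\ell,0)$ is the cohomology of the whole epigraph relative to its part with $s<0$. I compute this one summand at a time, with $y$ fixed.

Summation by parts shows that $E_w$ is the convex cone
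$$\sum_ic_i(w)(p_i-p_{i+1})\le s,\qquad p\in Q.$$
For $J\subset D(w)$, let $E_{w,J}$ be its face on which $p_i=p_{i+1}$ for all $i\in J$. Alternating sums of restriction maps give an exact sequence
$$0\to\mathbf F_{E_w^\circ}\to\mathbf F_{E_w}\to\bigoplus_{|J|=1}\mathbf F_{E_{w,J}}\to\bigoplus_{|J|=2}\mathbf F_{E_{w,J}}\to\cdots.\tag{5.1}$$

The set $E_{w,J}\cap\{s<0\}$ is convex, and is empty exactly when $N(w)\subset J$. So the relative cohomology of this face is $\mathbf F$, in degree zero, if $N(w)\subset J$, and vanishes otherwise.

The summand for $w$ is thus computed by a complex with one generator of degree $|J|$ for each $J$ with $N(w)\subset J\subset D(w)$, and with the simplicial coboundary. This complex is exact unless $N(w)=D(w)$. In that case it has a single generator, of degree $|D(w)|$. ∎

**Example 5.6 (Multiplicities)** Let $\Delta$ be a simplicial complex on $\{1,\dots,n-1\}$. Let $U_\Delta$ consist of the matrices for which $\{i:\lambda_i=\lambda_{i+1}\}$ is a face of $\Delta$. Such sets are studied in [1, 14].

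Apply Theorem 5.1 and (5.1), with $f$, $y$ and $s$ zero, over the convex set $\lambda(U_\Delta)$. The face indexed by $J$ meets this set exactly when $J\in\Delta$. Hence
$$H^j(U_\Delta)\cong\bigoplus_w\widetilde H^{\,j-1-\beta\operatorname{inv}w}\big(\Delta|_{D(w)}\big),$$
where the complex $\{\emptyset\}$ has reduced cohomology $\mathbf F$ in degree $-1$.

## 6 The subgradient formula

Homological subgradients involve all smooth test functions, whereas Theorem 5.1 involves only linear ones. The Legendre transformation in Theorem 3.1(c) connects the two.

**Theorem 6.1 (Subgradients)** *Let $f$ be lower semicontinuous and permutation-invariant, and let $\beta$ be $1$ or $2$. Then*
$$Y\in\partial^H(f\circ\lambda)(X)$$
*if and only if there are vectors $x,y$ with $y\in\partial^Hf(x)$, and an orthogonal (respectively unitary) matrix $U$, such that*
$$U^*XU=\operatorname{Diag}x\quad\text{and}\quad U^*YU=\operatorname{Diag}y.$$

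*Proof.* For $\beta=0,1,2$, define the closed set
$$\Gamma^\beta=\{(X,Y,t):(X,t;-Y,1)\in SS(\mathbf F_{\operatorname{epi}(f\circ\lambda)})\}.$$
I show that, for $\beta=1,2$, it equals the set of conjugates of elements of $\Gamma^0$, which is also closed.

Adding $\frac\rho2\|\cdot\|^2$ to $f$ transforms both sets by the *shear*
$$(X,Y,t)\mapsto\big(X,\ Y+\rho X,\ t+\tfrac\rho2\|X\|^2\big).$$
I may therefore apply shears freely.

*Step 1: commutativity.* Conjugation and projection are two submersions from $\{U\}\times S^\beta\times\mathbf R$ to $S^\beta\times\mathbf R$, where $\{U\}$ is the orthogonal or unitary group. The epigraph has the same preimage under both. By Theorem 3.1(a), if $(X,Y,t)\in\Gamma^\beta$ then $Y$ is orthogonal to $[K,X]$ for every skew-adjoint $K$. Thus $XY=YX$.

Call the triple *separated* if the $n$ joint eigenvalues $(x_i,y_i)\in\mathbf R^2$ are distinct.

*Step 2: separated triples are dense in $\Gamma^\beta$, for $\beta=0,1,2$.* In a nonempty relatively open subset of $\Gamma^\beta$, choose a triple $(X_0,Y_0,t_0)$ with the largest number $r$ of distinct joint eigenvalues. Suppose $r<n$.

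After a shear, $Y_0$ has exactly $r$ distinct eigenvalues, so $X_0$ is scalar on each eigenspace of $Y_0$. By maximality, no eigenvalue of $Y_0$ splits at nearby triples of $\Gamma^\beta$.

Choose a multiple eigenvalue of $Y_0$. For $Y$ near $Y_0$, let $\Pi(Y)$ be the spectral projection of the corresponding cluster and $\mu(Y)$ its mean. Both are smooth. Choose a nonzero traceless $B\in S^\beta$ supported on the range of $\Pi(Y_0)$, and set
$$\phi(Y)=\big\langle B,\ \Pi(Y)\,(Y-\mu(Y)I)\,\Pi(Y)\big\rangle .$$
Then $\phi$ vanishes on $\Gamma^\beta$ near our triple. Since $(Y_0-\mu(Y_0)I)\Pi(Y_0)=0$, differentiation gives $\nabla\phi(Y_0)=B$.

Apply Theorem 3.1(b) to the function $(X,t;\Xi,\eta)\mapsto\phi(-\Xi/\eta)$. Its Hamiltonian flow fixes the covector and moves $X_0$ along $B$. So $\Gamma^\beta$ contains a continuous curve $(X_0+\epsilon B,Y_0,t_\epsilon)$ through our triple. For small $\epsilon\ne0$ there are more than $r$ joint eigenvalues, a contradiction.

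*Step 3: the two sets have the same separated triples.* After a shear and a conjugation, I may assume $Y=\operatorname{Diag}y$ with $y\in\operatorname{int}Q$. The question is local in $X$, so I may also set $f=+\infty$ outside a large ball.

Let $\widehat{\mathcal F}^\beta$ be the transform of $f\circ\lambda$ from Theorem 3.1(c), and let $\mathcal R^\beta$ be its restriction to $\operatorname{Diag}(\operatorname{int}Q)\times\mathbf R$. By proper base change, $\mathcal R^\beta$ is the direct image of $\mathbf F_{E^\beta}$ under the map forgetting $X$. Theorem 5.1 therefore gives
$$\mathcal R^\beta\cong\bigoplus_w\mathcal G_w[-\beta\operatorname{inv}w],$$
with complexes $\mathcal G_w$ independent of $\beta$. Consequently
$$SS(\mathcal R^\beta)=SS(\mathcal R^0).\tag{6.1}$$

Near $Y$ there are coordinates $(\theta,y')\mapsto U(\theta)(\operatorname{Diag}y')U(\theta)^*$ with $U(0)=I$. At $Y$, the $\theta$ directions span the matrices with zero diagonal. Conjugating $X$ by $U(\theta)$ shows that, in these coordinates, $\widehat{\mathcal F}^\beta$ is the pullback of $\mathcal R^\beta$ under the map forgetting $\theta$.

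By Theorem 3.1(a), $(Y,s;X,1)$ lies in $SS(\widehat{\mathcal F}^\beta)$ exactly when $X=\operatorname{Diag}x$ and $(y,s;x,1)\in SS(\mathcal R^\beta)$. Now (6.1) and Theorem 3.1(c) show that $(X,Y,t)\in\Gamma^\beta$ exactly when $X=\operatorname{Diag}x$ and $(x,y,t)\in\Gamma^0$.

By Step 2, taking closures proves equality of the two sets. Finally set $t=f(\lambda(X))$. ∎

## 7 Families of matrices

Let $M$ be a smooth manifold, and let $\beta$ be $1$ or $2$. Given smooth maps $A:M\to S^\beta$ and $g:M\times\mathbf R^n\to\mathbf R$, consider
$$h(m)=g\big(m,\lambda(A(m))\big).$$
No symmetry is required of $g$.

Suppose $A(\bar m)$ has eigenvalue multiplicities $n_1,\dots,n_r$. Near $\bar m$, a smooth change of orthonormal basis makes $A$ block diagonal, with blocks $\mu_j(m)I+Z_j(m)$ of size $n_j$. Here $Z_j$ is traceless and vanishes at $\bar m$.

The family is *transversal* if, for every $\bar m$, the map $Z=(Z_1,\dots,Z_r)$ is a submersion at $\bar m$. This is transversality to the manifolds of constant multiplicities, so it holds generically.

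For a transversal family, complete $Z$ to coordinates $(\sigma,Z)$ centred at $\bar m$. Then
$$h=\gamma\big(\sigma,Z,\lambda(Z_1),\dots,\lambda(Z_r)\big),$$
where the smooth function $\gamma$ is obtained from $g$ by adding $\mu_j(m)$ to the $j$th block of eigenvalue arguments. Call $\bar m$ *stationary* if $\nabla_\sigma\gamma(0)=0$. Every Clarke critical point is stationary, since $h$ has a continuous partial derivative in $\sigma$.

At a stationary point I use the following data.

- $q$ is the quadratic part of $\gamma(\sigma,0,0)$.
- $a^j$ is the $j$th block of $\nabla_\lambda g$.
- $Y_j$ is $-\nabla_{Z_j}\gamma(0)$, plus the multiple of the identity that makes $\operatorname{tr}Y_j=\sum_ia^j_i$.

The point is *nondegenerate* if $q$ is nondegenerate and, for each $j$ and $0<i<n_j$, no sum of $i$ eigenvalues of $Y_j$ equals $a^j_1+\dots+a^j_i$. Other choices of basis and coordinates change $Y_j$ only by conjugation and $q$ only by congruence.

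**Theorem 7.1 (Families)** *Let $A$ be transversal.*

(i) *At each nondegenerate stationary point,*
$$P(h,\bar m)=\tau^{\operatorname{index}q}\prod_{j=1}^rP_{a^j,\lambda(Y_j)}(\tau).$$

(ii) *If $M$ is closed and every stationary point is nondegenerate, then only finitely many of these polynomials are nonzero, and they satisfy the Morse inequalities (3.2).*

(iii) *If $M$ is embedded in $\mathbf R^N$, then for almost every $v\in\mathbf R^N$, all stationary points of $h-\langle v,\cdot\rangle$ are nondegenerate.*

*Proof.* (i) Assume $h(\bar m)=0$, and put
$$\ell_j(Z_j)=(a^j)^T\lambda(Z_j)-\langle Y_j,Z_j\rangle,\qquad h_0=q+\sum_j\ell_j,\qquad h_\epsilon(\sigma,Z)=\epsilon^{-2}h(\epsilon\sigma,\epsilon^2Z).$$
The correspondingly rescaled functions $\gamma$ converge in $C^1$ on bounded sets as $\epsilon\to0$. Since $\lambda$ is Lipschitz, $h_\epsilon\to h_0$ in the Lipschitz norm on bounded sets.

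*The model has no Clarke critical point away from the origin.* At such a point $\sigma=0$ and $0\in\partial^C\ell_j(Z_j)$ for each $j$. Suppose $Z_j\ne0$, and drop the index $j$. The spectral projection $\Pi$ for the largest eigenvalue of $Z$ has rank $i$ less than the size of the block.

At nearby points $Z'$ of differentiability, the gradient of $a^T\lambda$ commutes with $Z'$, by invariance. Its inner product with the continuation $\Pi(Z')$ of $\Pi$ is $a_1+\dots+a_i$, since moving along $\Pi(Z')$ shifts just the first $i$ eigenvalues. Taking limits and convex combinations, $Y$ commutes with $Z$ and $\langle Y,\Pi\rangle=a_1+\dots+a_i$. But $\langle Y,\Pi\rangle$ is then a sum of $i$ eigenvalues of $Y$, contradicting nondegeneracy.

By the Lipschitz convergence, $h$ also has no Clarke critical point in a punctured neighbourhood of $\bar m$.

*The function and its model have the same critical groups.* The vector field $(\sigma,2Z)$ is transverse to the sphere $\Sigma=\{\|\sigma\|^4+\|Z\|^2=1\}$. By Euler's identity, each Clarke subgradient of $h_0$ at a zero of $h_0$ annihilates this field. So at each zero on $\Sigma$, a direction making a negative inner product with all Clarke subgradients can be chosen tangent to $\Sigma$.

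A partition of unity now gives a smooth flow on $\Sigma$, and a number $\delta>0$, such that $h_0$ decreases at rate at least one while $|h_0|\le3\delta$. For small $\epsilon$, the function $h_\epsilon$ also decreases there, and $|h_\epsilon-h_0|<\delta$ on $\Sigma$.

Use the scaling to identify a punctured neighbourhood of the origin with $\Sigma\times(0,\epsilon_0)$. The flow deformation retracts both $\{h<0\}$ and $\{h_0<0\}$ onto
$$(\Sigma\cap\{h_0\le-2\delta\})\times(0,\epsilon_0).$$
Hence $C^*(h,\bar m)\cong C^*(h_0,0)$. By scaling, the latter is the cohomology of the whole space relative to $\{h_0<0\}$.

*Critical groups of the summands multiply.* Let $g_1,g_2$ be sums of disjoint collections of the terms of $h_0$. On the product of their domains, put $O_i=\{g_i<0\}$ and $O=\{g_1+g_2<0\}$. Then
$$O_1\cap O_2\subset O\subset O_1\cup O_2 .$$
Scaling the second variable to zero deformation retracts both $O_1$ and $O\cap O_1$ onto $\{g_1<0\}\times\{0\}$. The same holds with the roles exchanged. By the Mayer–Vietoris sequence, the inclusion $O\subset O_1\cup O_2$ is a cohomology isomorphism. The Künneth formula then gives
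$$P(g_1+g_2,0)=P(g_1,0)\,P(g_2,0).$$
Induction and Theorem 5.5 prove (i).

(ii) The Clarke critical set is compact, and I have shown that its points are isolated. All other points have zero critical groups, by (3.1). Theorem 3.1(d) applies.

(iii) Work in one of countably many charts as above. The pairs $(m,v)$, with $m\in\{Z=0\}$ stationary for $h-\langle v,\cdot\rangle$, form an $N$-dimensional affine bundle over $\{Z=0\}$. The form $q$ is degenerate exactly at the critical points of the projection $(m,v)\mapsto v$. By Sard's theorem these give a null set of $v$.

On each fibre, the map $v\mapsto(Y_1,\dots,Y_r)$ is an affine surjection onto the tuples with the prescribed traces. The tuples violating nondegeneracy form a null set. By Fubini's theorem the offending pairs form a null set in the bundle, and its image in $\mathbf R^N$ is null too. ∎

**Example 7.2 (Eigenvalues)** For the $k$th largest eigenvalue, $a=e_k$. If $Y$ is positive definite with trace one, then $N(w)=\{1,\dots,k-1\}$ for every $w$. The contributing permutations are those with
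$$w(1)>\dots>w(k)=1<w(k+1)<\dots<w(n).$$
Counting inversions gives a Gaussian binomial coefficient:
$$P_{e_k,\lambda(Y)}(\tau)=\tau^{\,k-1+\beta\binom k2}\binom{n-1}{k-1}_{\tau^\beta}.$$
With our coefficients, this is the formula of Berkolaiko and Zelenko [3].

It also shows, using (3.1) and Lewis's calculation of the Clarke subdifferential, that for real symmetric matrices
$$\partial^H\lambda_k(0)=\partial^C\lambda_k(0)=\{Y\succeq0:\operatorname{tr}Y=1\}.$$
This set does not depend on $k$, but the critical groups attached to its relative interior determine $k$.

**Example 7.3 (A Spectral Gap)** Take $\lambda_1-\lambda_2$ with $n=3$, so $a=(1,-1,0)$. A traceless $Y$ with eigenvalues $y$ lies in the relative interior of the Clarke subdifferential at the origin when $y_1<1$ and $y_3>-1$. For such $Y$, we have $c_1(w)>0$ and $c_2(w)=y_{w(3)}$. If $y_2\neq0$, only $w=132$ can contribute, and
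$$P_{a,y}(\tau)=\begin{cases}\tau^{1+\beta},&y_2<0,\\[2pt]0,&y_2>0.\end{cases}$$
In contrast with Example 7.2, a relatively open set of Clarke subgradients has vanishing critical groups.

## 8 Concluding remarks

Lewis observed that many first order properties of eigenvalue functions are decided on the diagonal. The results above extend that principle to the cohomology of sublevel sets, assuming only lower semicontinuity. The passage from vectors to matrices raises degrees according to inversion numbers.

Two limitations remain. In the real case I obtain no integral information, whereas [3] does so for a single eigenvalue. Example 5.3 shows that an integral theory must take a different form. Theorem 7.1 also needs transversality, so it does not cover the nontransversal crossings that symmetry can force.
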